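# Separability of Fixpoint Formulae by Regular Modalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether two formulae of the modal μ-calculus can be separated by a modal formula with a prescribed stock of regular modalities. The stock consists of the languages of action words recognized by a given morphism into a finite monoid, where the elements of a given ideal may be excluded. We prove that the problem is decidable over arbitrary Kripke models and over finite trees, with the morphism as part of the input. The logics covered include multimodal K with common knowledge for every group of agents and ALC with transitive closure of roles. Definability and Craig interpolant existence are decidable for each of them. Every formula of test-free PDL belongs to one of these logics, but separability by test-free PDL as a whole remains open. We obtain no elementary bound on the running time.

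## 1 Introduction

A formula $\psi$ *separates* $\varphi$ from $\varphi'$ if $\varphi\models\psi$ and $\psi\models\neg\varphi'$. A separator from a weak logic shows how little is needed to see that $\varphi$ and $\varphi'$ conflict. Jung and Kołodziejski [9] showed how to decide whether two formulae of the modal μ-calculus $\mu\mathsf{ML}$ have a separator in basic modal logic $\mathsf{ML}$. Their method relies on the fact that a modal formula sees only a bounded part of a model, and they name the loss of this locality as an obstacle to richer separators. Many inconsistencies, however, need some recursion, though much less than $\mu\mathsf{ML}$ offers.

**Example 1.** Take actions $a,b,c$ and the following properties.

- $P$: "Some path of even length that uses only $a$ and $b$ leads to a red point."
- $P'$: "Every path to a red point contains a $c$-edge, and the first one comes after an even number of steps."

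The formula $\langle(a+b)^*\rangle\mathit{red}$ separates them, so parity plays no role in the conflict. Plain reachability $\langle(a+b+c)^*\rangle$ is not enough. To see this, take a long cycle of $a$-edges with one $c$-edge and, far from it, one red point. Put the root either $2n$ steps before the red point or $2n$ steps before the $c$-edge. The first model satisfies $P$ and the second $P'$. Both roots reach the same points, and they look alike up to depth $2n-1$.

We let the permitted recursion be part of the input. A morphism $h$ from action words to a finite monoid determines the logic $\mathsf{ML}[h]$, which has a modality $\langle L\rangle$ for every language $L$ recognized by $h$. Our main result is that **$\mathsf{ML}[h]$-separability of $\mu\mathsf{ML}$-formulae is decidable, uniformly in $h$**, over arbitrary models. One may also exclude an ideal of the monoid and restrict the propositions of the separator. This yields decision procedures for definability and interpolant existence, also over finite trees and under ontologies.

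The difficulty comes from the interaction of several stars. We first arrange the modalities into a chain of ever larger reachability relations, and then remove the largest one. This leaves the logic of the regions between the largest edges, and that logic lacks interpolation. Two equivalent regions therefore cannot be merged into one, which is what happens with bisimilar models in [9]. We have to keep a whole tree of models, each equivalent to its parent over the parent's alphabet. We decide these *nested problems* by an induction on the number of stars and an inner induction on the height of the tree.

Three technical proofs are placed in the appendix.

**Related Work.** Modal definability in $\mu\mathsf{ML}$ was decided by Otto [14], and modal separability in [9, 10]. For logics with reachability, the closest results concern definability. Bojańczyk and Walukiewicz [4] treat EF and EX+EF on finite binary trees, and Bojańczyk and Idziaszek [3] treat EF on infinite trees. The logic EX+EF corresponds to the trivial monoid. Separation of regular tree languages is decidable for piecewise testable separators [7] and undecidable for deterministic tree-walking automata [2].

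Common knowledge lacks the Beth property [19], and test-free PDL lacks Craig interpolation [6]. This motivates the interpolant existence problem, studied for other logics in [11] and surveyed in [13].

Several of our ideas are borrowed. Saturating a family of inseparable sets comes from the theory of pointlike sets for words [1, 16]. Our use of long overlaps is related to delay theorems [18]. The choice of extremal points in a canonical model follows Fine [5], and iterated subsets are the usual tool for hierarchical information [15].

## 2 Preliminaries

**Syntax and semantics.** Fix finite sets of actions $\mathsf{Act}$ and of propositions. Models are pointed Kripke structures, and the *color* of a point is its valuation. We also allow any finite alphabet as the set of colors. For $L\subseteq\mathsf{Act}^*$, the formula $\langle L\rangle\psi$ says that some path labelled by a word in $L$ leads to $\psi$.

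Let $h:\mathsf{Act}^*\to H$ be a morphism into a finite monoid, and let $I\subseteq H$ be a possibly empty two-sided ideal. The logic $\mathsf{ML}[h,I]$ is built from propositions using Boolean connectives, the modalities $\langle a\rangle$ for $a\in\mathsf{Act}$, and $\langle h^{-1}(x)\rangle$ for $x\in H\setminus I$. We omit $I$ when it is empty. Up to expressive power, we have the following instances.

- If $h$ maps a word to its set of letters, we get the modalities $\langle G^*\rangle$ for all $G\subseteq\mathsf{Act}$, that is, common knowledge for all groups. To express $h^{-1}(G)$ by stars, list the first occurrences of the letters.
- If in addition $I$ consists of the sets with at least two elements, we get ALC with transitive closure of roles.
- Cyclic groups give modalities that count steps modulo a number.

The union of all the logics $\mathsf{ML}[h]$ is test-free PDL.

**Automata.** An automaton has finitely many states, each with a priority. For each state and color it has a set of transitions, each of which is a set of pairs (action, state). A *run* is a finite model labelled with states such that, at every point, the pairs describing its successors form a transition. It is *accepting* if the largest priority on every cycle is even. We use the following classical facts [8, 12].

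**Theorem 1.** *$\mu\mathsf{ML}$ has the finite model property and decidable satisfiability. One can translate effectively, in both directions, between formulae $\varphi$ and automata with a state $q$ so that the following holds. A finite model satisfies $\varphi$ iff its reachable part is the image, under a bounded morphism, of an accepting run from $q$.*

## 3 Foundations of Separability

**Theorem 2.** *Given $\varphi,\varphi'\in\mu\mathsf{ML}$, a morphism $h$ into a finite monoid, an ideal $I$ and a set $\sigma$ of propositions, it is decidable whether some formula of $\mathsf{ML}[h,I]$ with propositions in $\sigma$ separates $\varphi$ from $\varphi'$ over arbitrary models.*

If a separator exists, enumeration finds one.

**Corollary 3.** *The following problems are decidable.*

1. *Whether a $\mu\mathsf{ML}$-formula is equivalent to a formula of $\mathsf{ML}[h,I]$.*
2. *Whether an implication in $\mathsf{ML}[h,I]$ has an interpolant in that logic over the shared propositions, with all actions allowed.*
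3. *These two problems and separability over finite trees, or relative to a $\mu\mathsf{ML}$-ontology.*
4. *$\mathsf{ML}$-separability of $\mu\mathsf{ML}$-formulae over transitive models with one action.*

*Proof.* For (1), separate $\varphi$ from $\neg\varphi$. For (2), separate the premise from the negated conclusion. For (3), proceed as in [9]: conjoin to both inputs a formula saying that all paths are finite, or that the ontology holds at all reachable points. Finite trees suffice by the finite model property.

For (4), replace $\Diamond$ by $\Diamond\Diamond^*$ in both inputs and use the trivial monoid. A modal separator over transitive models translates in the same way. Conversely, $\Diamond^*\psi$ is equivalent to $\psi\vee\Diamond\psi$ on transitive models. ∎

We now state the problem on which our induction runs. The *chain logic* $\mathsf{CL}_r$ speaks about colored models with actions $1,\dots,r$. It has color tests, Boolean connectives, and the modalities $\Diamond_j=\langle j\rangle$ and $\Diamond^*_{\le j}=\langle\{1,\dots,j\}^*\rangle$. Write $\approx_m$ for agreement on formulae of modal nesting depth at most $m$.

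A *nested problem* is a finite rooted tree with an alphabet $\Sigma_o$ at every node $o$, a map $\pi:\Sigma_{o'}\to\Sigma_o$ for every child $o'$ of $o$, and a $\mu\mathsf{ML}$-formula at every leaf. An *$m$-solution* consists of models $M_o$ over $\Sigma_o$ that satisfy the leaf formulae and have $\pi M_{o'}\approx_m M_o$ along every edge. The problem is *solvable* if it has an $m$-solution for every $m$. For fixed $m$, the existence of an $m$-solution is decidable by enumerating $\approx_m$-classes, and finite models suffice.

**Proposition 4.** *From an input to Theorem 2 one can compute $r$ and a nested problem for $\mathsf{CL}_r$ that is solvable iff there is no separator.*

The proof is in Appendix A. Theorem 2 thus follows from the next result.

**Theorem 5.** *Solvability of nested problems for $\mathsf{CL}_r$ is decidable, uniformly in $r$.*

## 4 Deciding Separability: Towers

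Cut a model along its $r$-edges. Each piece is a region with holes, and we treat it as a single step whose arguments are the holes. Since the proof will repeatedly build larger steps from smaller ones, we describe steps abstractly.

### 4.1 Definitions

**Variables.** Fix $g\ge0$ and a finite set of *marks*. A *class* is a sequence of $g$ entries, each consisting of an arbitrary name and a set of marks. A *variable* is any object equipped with a class. A tuple $(x,s)$ has the class of $x$.

A *substitution* $\theta$ maps each variable of a finite set to a nonempty finite set of variables, subject to two conditions.

- **(S1)** Every $y\in\theta(x)$ has, entry by entry, at least the marks of $x$.
- **(S2)** For each $j$, the set of length-$j$ initial segments of the classes in $\theta(x)$ depends only on the length-$j$ initial segment of the class of $x$.

Substitutions compose, and every class-preserving map is one. We start with $g=0$, where both conditions are void. Each round of the inner induction adds one entry.

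**Towers.** Fix a finite set $\Lambda$ of classes, called *sorts*. A *step system* is a set of *steps*, each with a sort and a finite set of variables, its *support*. There are finitely many steps with any given support. Substitutions act on steps, respecting identity and composition. The step $t[\theta]$ has the sort of $t$, and its support is the union of the sets $\theta(x)$ for $x$ in the support of $t$.

A *tower* of height $d$ consists of:

- step systems at *levels* $0,\dots,d$;
- projections $\pi$ from level $i+1$ to level $i$, which preserve sort and support and commute with substitutions;
- a finite set $Q$ of states with priorities;
- for each $q\in Q$, a set $\delta(q)$ of level-$d$ steps whose variables are labelled by states, closed under label-preserving substitutions.

We also write $\pi$ for iterated projections. The *format* of the tower consists of $g$, the marks, $d$, and $Q$ with its priorities. The sorts are not part of the format. A tower is *effective* if all its components are computable.

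**Models and types.** A level-$i$ *model* is a finite set of variables, called points, whose classes are sorts. Each point $v$ has a level-$i$ step $\gamma(v)$ of its own sort. The support of $\gamma(v)$ consists of points, the successors of $v$. In a pointed model we discard unreachable points. Reachability is reflexive.

Let $\tau_0(v)$ be $\gamma(v)$ if $v$ has no successors, and the sort of $v$ otherwise. Put
$$\tau_{m+1}(v)=\big(\gamma(v)[\tau_m],\ \{\tau_m(w)\mid w\text{ is reachable from }v\}\big).$$
Here $\tau_m(w)$ is regarded as a variable with the class of $w$. We call it the *$m$-type* of $w$, and write $\equiv_m$ for equality of $m$-types. There are finitely many $m$-types. Each determines the types of smaller index and the types of the projections.

A *run* is a level-$d$ model labelled with states such that the step of every point with state $q$ lies in $\delta(q)$. Acceptance is defined as before.

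**Solvability.** Let $Q_d=Q$, and let $Q_i$ be the set of nonempty subsets of $Q_{i+1}$. For $q\in Q$, let $[\![q]\!]^m$ consist of the pointed models that carry an accepting run from $q$. For $i<d$ and $S\in Q_i$, put
$$M\in[\![S]\!]^m\iff\text{for every }s\in S\text{ there is }N\in[\![s]\!]^m\text{ with }\pi N\equiv_m M .$$
A choice of these models $N$, continued down to runs, is a family of *witnesses* for $M$.

A *pair* is an element $a=(\ell,S)$ of $\Lambda\times Q_0$. We write $[\![a]\!]^m$ for the models in $[\![S]\!]^m$ whose root has sort $\ell$. The pair is *solvable* if this set is nonempty for every $m$. Inclusion of pairs means equal sorts and included sets.

We extend $\delta$ in the same way. Let $t$ be a level-$i$ step whose variables carry labels $\lambda(x)\in Q_i$. It lies in $\delta(S)$ if for each $s\in S$ there is a step in $\delta(s)$, over variables $(x,s')$ labelled $s'\in\lambda(x)$, that projects to $t$ under $(x,s')\mapsto x$. Membership survives label-preserving substitutions, enlarging the labels, and shrinking $S$.

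**Simulations.** A *diagram* is a finite rooted tree with a step $t_o$ at each node. For a child $o'$ of $o$, the level of $t_{o'}$ is at least that of $t_o$, and a class-preserving map $f$ between the supports is given with $(\pi t_{o'})[f]=t_o$. Some nodes of level $d$ also carry a state $q$ and a labelling under which $t_o\in\delta(q)$. All steps of a diagram have the same sort. Its *shape* is obtained by forgetting the steps and their sort, and keeping the tree, levels, supports, maps, states and labellings.

Let $T$ and $\tilde T$ be towers of the same format. An *$N$-simulation* is a map $z$ from the sorts of $T$ to those of $\tilde T$ such that:

- changing classes by $z$ obeys (S1) and (S2);
- for every diagram in $T$ of sort $\ell$ with at most $N$ nodes, $\tilde T$ has a diagram of the same shape and of sort $z(\ell)$.

### 4.2 The transfer theorem

**Theorem 6.** *Solvability of pairs in effective towers is decidable. Moreover, from a format one can compute $N$ such that every $N$-simulation $z$ between effective towers of that format maps solvable pairs $(\ell,S)$ to solvable pairs $(z(\ell),S)$.*

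It is essential that $N$ does not depend on the number of steps or sorts. We also need to bound the number of variables.

**Lemma 7.** *From a format and $N$ one can compute a finite list of* small *shapes with at most $N$ nodes, with the following property. For every diagram $D$ with at most $N$ nodes there is a diagram $D'$ of small shape and the same sort such that any sort of any tower of this format that realizes the shape of $D'$ also realizes the shape of $D$.*

*Proof.* Form a forest. At the top are the initial segments of the classes of the root variables, tagged by their marks. Below them are the root variables, and below those the variables of the other nodes, attached by the maps $f$. Tag each variable by its node and its state label, if any.

The *pattern* of an element consists of its tag and the set of patterns of its children. Two elements are *alike* if they have the same pattern and are either both roots or have alike parents. The height and the number of tags are bounded, so the quotient has bounded size.

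The quotient map $\rho$ is a substitution that commutes with the maps $f$. Applying it to $D$ gives $D'$. Alike elements have children in the same equivalence classes. Hence $\rho^{-1}$ also satisfies (S2) and commutes with the maps $f$. Applying $\rho^{-1}$ to any diagram of the shape of $D'$ gives one of the shape of $D$. ∎

We show how Theorem 5 follows.

*Proof of Theorem 5.* We use induction on $r$. For $r=0$, models are single points and the claim is trivial. Let $r\ge1$.

Pad the nested problem so that all leaves have the same depth $d$. Let $\Sigma_i$ be the disjoint union of the alphabets at depth $i$. Take the disjoint union of automata for the leaf formulae, each of which also checks that only its own alphabet occurs.

For $k\ge1$ define an effective tower $T_k$ with $g=0$. A level-$i$ step with support $X$ is an $\approx_k$-class, in $\mathsf{CL}_{r-1}$, of models over $\Sigma_i\times\mathcal P(X)$ in which every variable of $X$ occurs at a reachable point. The variables at a point stand for its $r$-successors. Substitutions and projections act by recoloring.

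The states of $T_k$ are pairs $(q,p)$ of an automaton state and a priority, and $(q,p)$ has priority $p$. A labelled step lies in $\delta(q,p)$ if it contains an accepting run from $q$ with the following convention. A variable labelled $(q',p')$ at a point $u$ counts as an $r$-successor in state $q'$, and every path from the root to $u$ must have largest priority $p'$. An automaton can track this priority, so the condition is $\mu\mathsf{ML}$-definable up to bisimilarity.

The format of $T_k$ does not depend on $k$. Give each leaf of the nested problem the state $(q,0)$, where $q$ is its initial state, and give each inner node the set of the values of its children. Let $S$ be the value of the root.

*If the nested problem is solvable, then $S$ is solvable in every $T_k$.* A finite model becomes a model of $T_k$ when each point is assigned the class of its region. For runs we make one copy of each point for each priority. By induction on $j$, every $j$-type of $T_k$ is $\mathsf{CL}_r$-definable. So sufficiently deep solutions give members of $[\![S]\!]^j$.

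*If $S$ is solvable in $T_k$, then the nested problem has a $k$-solution.* Replace each step by a representative region, a run at level $d$, and join the regions by $r$-edges. For $m\le k$, a $\mathsf{CL}_r$-formula $\chi$ of depth $m$ is equivalent within each region to a $\mathsf{CL}_{r-1}$-formula $\chi'$ of depth at most $m$ that reads the $2m$-types of the variables. This follows by induction. The formula $\Diamond_r\chi$ becomes a color test. The formula $\Diamond^*_{\le r}\chi$ becomes $\Diamond^*_{\le r-1}(\chi'\vee\xi)$, where $\xi$ tests for a variable that reaches a step satisfying $\Diamond^*_{\le r-1}\chi'$. (Read $\Diamond^*_{\le0}$ as the identity.) Hence $\equiv_{2k+1}$ implies $\approx_k$.

Now take $N$ from Theorem 6. A shape is realized in $T_k$ iff a certain nested problem for $\mathsf{CL}_{r-1}$ has a $k$-solution. That problem is the tree of the shape, with extra leaves expressing the supports and the conditions $\delta(q,p)$. By induction we can decide which small shapes are realized for all $k$. For each of the others we search for a $k$ from which on it fails. Let $k_0\ge1$ exceed all these values.

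By Lemma 7, the identity is an $N$-simulation from $T_{k_0}$ to every $T_k$. So the nested problem is solvable iff $S$ is solvable in $T_{k_0}$, and Theorem 6 decides this. ∎

## 5 Deciding Separability: Saturation

It remains to prove Theorem 6. We use induction on the height $d$.

Let $d=0$. Rename each variable to the pair consisting of its sort and state. The existence of an accepting run then becomes a finite parity game. A $1$-simulation transfers a run step by step and does not change its graph.

From now on let $d\ge1$.

### 5.1 Profiles, exits and tracks

For a point $v$ of level $i<d$, define the *profile*
$$P^m(v)=\{s\in Q_{i+1}\mid \pi N\equiv_m v\text{ for some }N\in[\![s]\!]^m\}.$$
It depends only on $\tau_m(v)$ and shrinks as $m$ grows. For a point of an accepting run, $P^m(v)$ denotes its state. Whenever $P^m(v)\in Q_i$ with $i\geq1$, we have $P^m(v)\in P^m(\pi v)$.

**Lemma 8.** *Suppose that $v$ has level below $d$ and $P^{m+1}(v)\neq\emptyset$. Then $P^m$ is nonempty at all points reachable from $v$. The step $\gamma(v)[\tau_m]$, labelled by $P^m$, lies in $\delta(P^{m+1}(v))$. The same holds if profiles are defined using only a class of runs that is closed under moving the root.*

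**Exits.** An *exit* $e$ is a name with a pair $(\ell,S)$. To add it to a tower, add at level $i$ a step of sort $\ell$ and empty support for each chain $(e,s_1,\dots,s_i)$ with $S\ni s_1\ni\dots\ni s_i$. We call these steps, and the points carrying them, exits too. The *label* of such a step is $s_i$, or $S$ if $i=0$. Projection drops the last entry. At level $d$, an exit lies in $\delta(q)$ iff its label is $q$.

Consider a finite family of pointed level-$i$ models $M\in[\![S_M]\!]^m$, where $m\ge1$, with fixed witnesses and with roots that are not exits. For each exit $e$ that occurs, choose a nonempty subfamily $A(e)$ whose members have the sort of $e$ and have $S_M$ equal to the label of $e$. To *glue* the family, substitute for every occurrence of $e$ the set of roots of $A(e)$. The witnesses are glued in the same way, with $A(e,s)$ consisting of the $s$-witnesses of the members of $A(e)$.

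**Lemma 9.** *If the glued runs are accepting, then each $M$ still belongs to $[\![S_M]\!]^m$ after gluing.*

Lemmas 8 and 9 are proved in Appendix B.

**Bounds.** To control cyclic gluing, extend $Q$ to $Q^+$ by *bounded* states $q^p$, where $p$ is a priority at least that of $q$. The state $q^p$ has the priority and the steps of $q$, except that each successor state may be plain or carry a bound at most $p$. Plain states have plain successors. Write $\flat$ for erasing bounds, also inside nested sets. Replacing a label $B$ by $B^\flat$, on a variable or on a duplicate of it, preserves membership in $\delta(S)$.

Call $q^p$ *top* if $p$ is even and equals the priority of $q$. An infinite path with infinitely many top states satisfies the parity condition, because its bounds stabilize.

**Blocks.** A level-$i$ *block* of length $0$ is a variable. A block of length $n+1$ is a level-$i$ step, possibly an exit, whose variables are blocks of length $n$. Its class is its sort. The blocks at nesting depth $j$ are the *nodes of layer $j$*. In a *labelled block* every node also carries a label. Erasing the labels, which may merge nodes, gives a block.

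A *prefix* is a level-$0$ block whose nodes of length $0$ are sorts. Projecting a point $v$ to level $0$ and unfolding it $n$ times gives a prefix $\mathrm{pre}_n(v)$.

**Tracks.** A *task* consists of:

- a set $\mathcal B\subseteq\Lambda\times Q^+_0$;
- a finite set of exits with pairs in $\Lambda\times Q_0^+$, each declared *ordinary* or a *phantom*;
- two sets $E_1,E_2$ of exits.

A *track* on a level-$0$ block is a block labelled by $Q_0^+$ that erases to it and meets the following conditions. Every exit carries its own label. Every other node of positive length, with sort $\ell$ and label $B$, has $(\ell,B)\in\mathcal B$ and a step in $\delta(B)$. A model is *$n$-tracked* if $\mathrm{pre}_n(v)$ has a track for every point $v$.

A run is *good* if every non-exit point reaches both $E_1$ and $E_2$, and every path from the root to a phantom first visits a top state.

A pair $(\ell,S)\in\Lambda\times Q_0^+$ is *realizable* for the task if the following holds for every $n\ge1$. There is a prefix $p$ of length $n$ and sort $\ell$, not itself an exit, such that for all $s\in S$ and all $m$, some $n$-tracked model in $[\![s]\!]^m$ has root prefix $p$ and has witnesses whose runs are all good.

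These models need not be equivalent to each other. This is why realizability is a problem of height $d-1$.

**Proposition 10.** *Assume Theorem 6 for height $d-1$. Then realizability is decidable. From the format one can compute $N$ such that every $N$-simulation $z$ preserves realizability, where $z$ is applied to all sorts in the task and the pair.*

The proof is in Appendix C.

### 5.2 Construction

We saturate a directed graph whose vertices are pairs, starting from the empty graph. Write $a\leadsto b$ if there is a possibly empty path from $a$ to $b$. In (R3) and (R4), every current vertex serves as an ordinary exit.

- **(R1)** If $b$ is a vertex and $a\subseteq b$, add $a$ and the edge $a\to b$.
- **(R2)** Suppose that $\delta(S)$ contains a step of sort $\ell$ in which the class and label of every variable form a vertex. Add $(\ell,S)$ with edges to these vertices.
- **(R3)** Let $\mathcal B$ be a strongly connected component. Use no phantoms, and let $E_1=E_2$ consist of the vertices with a path to $\mathcal B$. If a pair $a\in\Lambda\times Q_0$ is realizable, add $a$ with edges to all of $\mathcal B$.
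- **(R4)** Let $\mathcal B\subseteq\Lambda\times Q_0^+$. Let $E_1$ consist of one phantom for each $b\in\mathcal B$, and let $E\supseteq E_1$ be a set of exits. Suppose that every $b\in\mathcal B$ is realizable with $E_2=\{e\}$, for every $e\in E$. Add each $b^\flat$ with edges to the ordinary exits in $E$.

There are finitely many instances of these rules, and their premises are decidable. So the saturated graph is computable. Choose $N$ large enough for Proposition 10 and for the diagrams that witness membership in some $\delta(S)$. Theorem 6 follows from two lemmas, the first of which is also applied with $z$ the identity.

**Lemma 11 (soundness).** *Every $N$-simulation maps every vertex to a solvable pair.*

**Lemma 12 (completeness).** *Every solvable pair is a vertex.*

### 5.3 Soundness

Let $z$ be an $N$-simulation. The step in (R2) and the realizability premises transfer along $z$. We therefore work in the target tower and suppress $z$.

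Fix $m\ge2$. Let $\Theta(a)$ be the set of $(m-1)$-types reachable in members of $[\![a]\!]^m$. We prove, by induction on the saturation, that vertices satisfy $[\![a]\!]^m\ne\emptyset$ and that edges $a\to b$ satisfy $\Theta(a)\supseteq\Theta(b)$.

Always fill an ordinary exit $b$ with models representing all $m$-types in $[\![b]\!]^m$, or with their witnesses at higher levels. Call the points of these fillings *outer* and all other points *inner*. The claim is immediate for (R1). For (R2), regard the variables as exits and apply Lemma 9.

For the other two rules, fix the level-$1$ models given by realizability with $n=m+2$, and call them *solutions*. Since $m\ge2$, they inherit from their runs that every non-exit point reaches $E_1$ and $E_2$.

For each non-exit point of a solution, choose a track on its prefix and keep the layers up to $m+1$. We call the result a *sample*, and its non-exit nodes in layer $m+1$ its *leaves*. Leaves have pairs in $\mathcal B$. Every non-exit node of a sample reaches a leaf or an exit in $E_1$. Each other non-exit node of a sample has a step in $\delta(B)$, where $B$ is its label. So it can take part in gluing as a one-step member of $[\![B]\!]^m$, whose variables are fresh exits.

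After gluing, and at level $0$, define the *local type* of an inner point by $\mathrm{lt}_0=\tau_0$ and
$$\mathrm{lt}_{j+1}(v)=\gamma(v)\big[\text{inner }w\mapsto \mathrm{lt}_j(w),\ \text{outer }w\mapsto\tau_m(w)\big].$$
Consider the following statements.

- $(\mathrm A_j)$ On inner points, $\mathrm{lt}_j$ determines $\tau_j$.
- $(\mathrm B_j)$ All inner points reach the same $j$-types.

Clearly $(\mathrm A_0)$ holds, and $(\mathrm A_j)$ and $(\mathrm B_j)$ give $(\mathrm A_{j+1})$ for $j<m$. For each rule we glue so that $(\mathrm A_j)$ implies $(\mathrm B_j)$ for $j<m$. Then $(\mathrm A_m)$ holds. The solutions for the different $s\in S$ share their root prefix, so their projections are $\equiv_m$-equivalent and lie in $[\![S]\!]^m$.

**Rule (R3).** All members of $\mathcal B$ have the same set $\Theta$. Fill the exits of the solutions and samples, and fill the leaves of the samples as ordinary exits. This gluing is acyclic, so Lemma 9 applies. In particular, a sample node with pair $b$ lies in $[\![b]\!]^m$.

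Every inner point reaches a filled leaf or a filled exit from $E_1$. So it reaches all types in $\Theta$. Sample nodes reach no other types. A solution point has the same $\mathrm{lt}_m$ as the root of its sample. By $(\mathrm A_j)$ it therefore has the same $j$-type, and its outer successors have the same $m$-types. Hence every inner point reaches exactly the $j$-types determined by $\Theta$. This proves $(\mathrm B_j)$ and justifies the new edges.

**Rule (R4).** Make copies of all samples at *stages* $1,\dots,m$, and glue at level $1$. A sample node labelled $B$ thus has one version for each $s\in B$.

For $b\in\mathcal B$, let $A_j(b,s)$ consist of the solutions for $b$ and $s$, one for each $e\in E$, together with the $s$-versions of the stage-$j$ sample roots with pair $b$. For $j=0$ it consists of the solutions only. Fill:

- the phantoms in solutions by $A_m$;
- the phantoms at stage $j$ by $A_{j-1}$;
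- the leaves by $A_0$.

Samples are finite and stages decrease. So a path through infinitely many glued exits crosses infinitely many solutions from the root to a phantom. It visits infinitely many top states, and Lemma 9 applies.

A simultaneous induction on $t\le m$ gives three facts.

1. The type $\mathrm{lt}_t$ of a solution point depends only on its original prefix of length $t+1$.
2. All versions of a sample node at one stage have the same $\mathrm{lt}_t$.
3. A sample node in a layer at most $m-t$, at a stage at least $t$, has the same $\mathrm{lt}_t$ as the solution points from which it was unfolded.

For the induction step it suffices to compare the fillings. The set of types $\mathrm{lt}_{t-1}$ in $A_j(b,s)$ is independent of $s$, by (1) and (2). It is the same for all $j\ge\max(1,t-1)$, by (3). For $t=1$ this set consists of the sort of $b$, for every $j$.

Every inner point reaches a filled leaf or phantom, and thus a solution for each target $e\in E$. So it reaches every ordinary exit in $E$, and a set $A_m(b,s)$ for every $b$ and some $s$. It therefore reaches a version of every stage-$m$ sample root, and of every sample node below these roots. Discard the remaining sample nodes, which are unreachable.

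By (2) and (3), all inner points now reach the same set of types $\mathrm{lt}_m$. Together with $(\mathrm A_j)$ this gives $(\mathrm B_j)$. Erasing the bounds yields a member of $[\![b^\flat]\!]^m$ that reaches the fillings of all ordinary exits in $E$. This proves Lemma 11. ∎

### 5.4 Completeness

In this subsection a *formula* is a property of level-$0$ points that is determined by the $m$-type for some $m$. Formulae are closed under Boolean operations, $\Diamond$ and $\Diamond^*$. They apply to higher levels through $\pi$.

Let $W$ be the compact space of compatible sequences of level-$0$ types with nonempty profiles. We identify $x\in W$ with the set of its formulae. Let $a^m(x)$ consist of the sort of $x$ and $P^m(x)$, and let $a(x)$ be the eventual value of this decreasing sequence. By König's lemma, every solvable pair is contained in some $a(x)$. It thus suffices to show that every $a(x)$ is a vertex.

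Write $x\to y$ if $\Diamond\psi\in x$ for all $\psi\in y$. Define $y\preceq x$ in the same way with $\Diamond^*$. Compactness and Lemma 8 give the usual existence property: every $\Diamond\psi$ or $\Diamond^*\psi$ in $x$ has a corresponding witness $y\ni\psi$ in $W$.

The relation $\preceq$ is a preorder, and its equivalence classes are called *clusters*. The sets ${\downarrow}x=\{y\mid y\preceq x\}$ are closed, so every nonempty closed set has a minimal element. Since $a^m$ is locally constant, compactness also gives the following.

> $(*)$ If $Z$ is closed and $m$ is large, then for every $y\in Z$ there is $y'\in Z$ with $a^m(y)\subseteq a(y')$.

Fix a cluster $C$, and call the points of ${\downarrow}C\setminus C$ *lower*. A *guard* is a finite conjunction of formulae $\Diamond^*\psi$ that hold in $C$. Guards pass from a point to its ancestors, and every lower point fails some guard. We call $C$ *isolated* if a single guard fails at all lower points. A *limit pair* is a pair $b$ such that every guard holds at some lower $y$ with $a(y)=b$.

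**Lemma 13.** *Suppose that $a(y)$ is a vertex for all lower $y$, and let $x\in C$.*

1. *If $C$ is not isolated and its limit pairs are mutually reachable, then $a(x)$ is a vertex with a path to every limit pair.*
2. *If $C$ is isolated, then $a(x)$ is a vertex, and $a(x)\leadsto a(y)$ for every successor $y$ of a point of $C$.*

*Proof.* Both parts use two constructions. Fix a guard $\alpha$. By $(*)$, choose $k$ such that $k$-types determine $\alpha$ and $a^k(y)$ is a vertex for all $y\in{\downarrow}C$ that fail $\alpha$.

*Cutting.* Let $s$ belong to the set in $a(x)$, and let $m$ be large. Take a model in $[\![s]\!]^m$ whose projection has the $m$-type of $x$, together with its witnesses. At level $0$, each of their points has the $(m-1)$-type of a point of ${\downarrow}C$. Call a point *inner* if it satisfies $\alpha$. Replace the step of every other point $w$, of level $i$, by its *$k$-name*, which is the exit
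$$\big(a^k(\pi^iw),\,P^k(\pi^{i-1}w),\,\dots,\,P^k(w)\big).$$
Names are compatible with projection. Below level $d$, the $j$-type after cutting is determined by the $(k+2j)$-type before cutting, by induction on $j$. So for any $j$ and large enough $m$ we obtain a member of $[\![s]\!]^j$. Its root prefixes of bounded length depend only on $x$.

*Tracking.* Suppose that $y\in{\downarrow}C$, and that for all large $j$ we have $a^j(y')\in\mathcal B$ for every $y'\preceq y$ satisfying $\alpha$. Unfold a type of $y$ of large index $n$ times. Label each inner $j$-type by $P^j$, and replace the other types by their $k$-names. By Lemma 8 and $P^j\subseteq P^k$, this is a track. It lies on the prefix of every cut point that originally had the $(k+n)$-type of $y$.

**Part 1.** Let $\mathcal B$ be the component that contains the limit pairs. There is a guard $\alpha_1$ such that $a(y)$ is a limit pair for all lower $y$ satisfying it. Some such $y$ fails a guard $\alpha_2$. Use the guard
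$$\alpha=\alpha_1\wedge\alpha_2\wedge\Diamond^*(\alpha_1\wedge\neg\alpha_2).$$
By $(*)$ and (R1), for large $k$ the pair $a^k(y)$ has a path to $\mathcal B$ whenever $y\in{\downarrow}C$ satisfies $\alpha_1\wedge\neg\alpha$.

From an inner point, follow a path to $\alpha_1\wedge\neg\alpha_2$. Its first non-inner point satisfies $\alpha_1$, so it becomes an exit in $E_1$. Hence the cut runs are good.

Lower points are dense in ${\downarrow}C$. Indeed, if $\psi$ holds somewhere in ${\downarrow}C$, then $\Diamond^*\psi$ is a guard and holds at a lower point. So every inner point has the $(m-1)$-type of a lower $y$.

Apply $(*)$ to the points of ${\downarrow}y$ that satisfy $\alpha$. For large $j$, each $a^j(y')$ lies between two limit pairs, and so belongs to $\mathcal B$ by (R1). Tracking now shows that the cut models are $n$-tracked once $m$ is large. Thus $a(x)$ is realizable, and (R3) applies.

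**Part 2.** Let $\alpha$ fail at all lower points.

Suppose first that some point of $C$ has no successor in $C$. It then satisfies $\Box\neg\alpha$, so it is the only point of $C$. For large $j$, Lemma 8 and (R2) add $a^{j+1}(x)=a(x)$, with edges to all $a^j(y)$ such that $x\to y$. For a given $y$, choose $j$ so that also $a^j(y)=a(y)$.

Assume now that every point of $C$ has a successor in $C$. *Annotate* a run by giving each $\alpha$-point, as its bound, the largest priority of an $\alpha$-point reachable from it. Define $P_+^j$, $a_+^j$ and $a_+$ using annotated runs only. Then $(a^j_+)^\flat=a^j$, and for $j\ge k$ the two profiles agree outside $\alpha$. Put
$$\mathcal B=\{a_+^j(y)\mid y\in C,\ j\ge k\}.$$
By the argument for $(*)$, we may take $k$ so large that every $b\in\mathcal B$ is contained in $a_+(x')$ for some $x'\in C$.

We verify the premise of (R4) for $b$ and a target phantom $e=a_+^{j_0}(y)$, where $y\in C$ and $j_0\ge k$. Cut annotated witnesses over $x'$. Every inner point has an inner successor and reaches every $(j_0+1)$-type of $C$. Consider the bottom strongly connected components of the inner points. Each contains a cycle and all these types. In a run, each also contains a top state, because its largest priority is even and equals its bound. Below level $d$, we count every point as top.

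Phantoms must come after a top state, but they must not reveal where that state was. We therefore delay them. Take a large number $L$, and give inner points a mode from $\{\mathit{pre},\mathit{post},1,\dots,L\}$. The root has mode $\mathit{pre}$. In the step of $(v,\mu)$, replace each inner successor $w$ as follows.

| Mode $\mu$ | Replacement of $w$ |
|---|---|
| $\mathit{pre}$ | $(w,\mathit{post})$ if $v$ is top and lies in a bottom component, otherwise $(w,\mathit{pre})$ |
| $\mathit{post}$ | $(w,\mathit{post})$ and $(w,L)$ |
| $i>1$ | $(w,i-1)$ |
| $1$ | $(w,\mathit{post})$ and the phantom given by the annotated $j_0$-name of $w$ |

The resulting runs are accepting and good.

We check that equivalence is preserved. Regard $\mathit{pre}$ and $\mathit{post}$ as infinite modes. We claim, for $j<L$, that $(v,\mu)\equiv_j(v',\mu')$ whenever $v\equiv_{j_0+4j}v'$ held before cutting and the modes are equal or both exceed $j$. Here we compare a model with the projection of one of its witnesses.

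We use induction on $j$. The steps agree by the table. The point $(v,\mu)$ reaches every inner descendant of $v$ in an infinite mode. In each finite mode, it reaches exactly the points of the bottom components below $v$. An inner type $\tau$ occurs in these components iff $v$ satisfies
$$\Diamond^*\big(\alpha\wedge\Box^*(\alpha\to\Diamond^*\tau)\big).$$
So the reachable types agree as well, and the claim follows.

For $L>n$, a prefix of length $n$ is a prefix of the cut model, possibly with phantoms added uniformly in one layer. Tracking with the profiles $P^j_+$, $j\ge j_0$, gives a track on it, since each phantom's label contains that of its inner sibling. The root prefix depends only on $x'$. Thus $b$ is realizable. By (R4) and (R1), all $a(x)$ with $x\in C$ are vertices.

It remains to find the paths. Let $y$ be a successor of a point of $C$. By what we have just proved and by $(*)$, there is $j_0\ge k$ such that $a^{j_0}(y)=a(y)$ and $a^{j_0}$ takes only vertices as values on ${\downarrow}C$. Repeat the construction, adding in mode $1$ also the ordinary exit given by the plain $j_0$-name of each successor. Tracks still exist, because bounds may be erased from labels. So (R4) applies with $a(y)\in E$. ∎

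The next lemma supplies the hypothesis of Part 1.

**Lemma 14.** *Suppose that $a(y)$ is a vertex for all $y\preceq x$. Let $e$ be a vertex and $\chi$ a formula such that $a(y)\subseteq e$ whenever $\chi\in y$. If $\Diamond^*\chi\in x$, then $a(x)\leadsto e$.*

*Proof.* Let $D(x,\chi)$ be the set of pairs contained in some $a(y)$ with $y\preceq x$ and $\Diamond^*\chi\in y$. We use induction on its size.

Suppose the claim fails. By (R1), the counterexamples below $x$ for this $\chi$ and $e$ form a closed set. So we may assume that $x$ is a minimal one. Let $C$ be its cluster. Every lower $y$ with $\Diamond^*\chi$ satisfies $a(y)\leadsto e$. For such $y$ we therefore have $a(x)\notin D(y,\chi)$, and so $D(y,\chi)\subsetneq D(x,\chi)$.

Suppose that $C$ is isolated by the guard $\alpha$. By (R1), $\chi\notin x$. Hence $x$ contains
$$\Diamond^*\big(\alpha\wedge\Diamond(\chi\vee(\neg\alpha\wedge\Diamond^*\chi))\big).$$
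So some point of $C$ has a successor $y$ with $a(y)\leadsto e$. Lemma 13(2) gives a contradiction.

Otherwise let $b,b'$ be limit pairs. Choose a lower $y'$ with $\Diamond^*\chi$ and $a(y')=b'$. Let $\chi'$ be its $m$-type, with $m$ so large that $\chi'$ implies $\Diamond^*\chi$ and $a^m(y')=b'$. Since $\Diamond^*\chi'$ is a guard, it holds at a lower $y$ with $a(y)=b$. As $D(y,\chi')\subseteq D(y,\chi)$, induction gives $b\leadsto b'$. Lemma 13(1) now yields $a(x)\leadsto b'\leadsto e$, again a contradiction. ∎

*Proof of Lemma 12.* The points $x$ for which $a(x)$ is not a vertex form a closed set. If it is nonempty, take a minimal element and its cluster. By Lemma 13(2), this cluster is not isolated.

Lemma 14 applies to all its lower points. Choosing $y'$, $\chi'$ and $y$ as in the last proof, with $\chi=\top$, shows that the limit pairs are mutually reachable. Lemma 13(1) gives a contradiction. ∎

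This completes the proofs of Theorems 6, 5 and 2.

## 6 Conclusion and Open Problems

Separability of $\mu\mathsf{ML}$-formulae remains decidable when the separator may nest, without limit, the regular modalities recognized by a given finite monoid. The same holds for definability and interpolant existence.

Our procedure iterates subset constructions, and we have no elementary bound on its running time or on the size of separators. Finding tight bounds, as [9, 10] do for $\mathsf{ML}$, is a natural next question.

The main open case is test-free PDL with no monoid given. By Theorem 2, it is decidable iff one can compute from $\varphi,\varphi'$ a bound on the size of a monoid that suffices whenever any monoid does. Finally, our constructions freely duplicate successors. They therefore do not directly apply to models of bounded outdegree or to S5 models.

## A From Regular Modalities to Chains

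We prove Proposition 4.

**Removing the ideal.** If $I\neq\emptyset$, collapse it to a zero and add a fresh action $u$ with $h(u)=0$. Allow all modalities of the new morphism. An old separator remains a separator.

Conversely, take a new separator. Evaluate it on the disjoint union of all finite models, with $u$-edges between all points. There every formula $\langle u\rangle\chi$ or $\langle h^{-1}(0)\rangle\chi$ has a constant truth value. Replacing these subformulae by constants gives an old separator over finite models, and hence over all models. So we may assume $I=\emptyset$.

**Ranks.** Number the $\mathcal J$-classes of $H$ by $1,\dots,r$ so that $\mathrm{rk}(xy)\ge\mathrm{rk}(x),\mathrm{rk}(y)$. We use two standard facts about finite monoids [17]. The relation $\mathcal L$, which holds between $x$ and $y$ when $Hx=Hy$, is a right congruence. And $\mathrm{rk}(xy)=\mathrm{rk}(y)$ implies $xy\mathrel{\mathcal L}y$.

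The rank of a word is that of its image. The *weight* of the last letter in $wa$ is the largest $j$ such that $\mathrm{rk}(v)<\mathrm{rk}(va)=j$ for some suffix $v$ of $w$. It is $1$ if there is no such $j$. A *$j$-stretch* after $w$ is a word $u$ all of whose letters have weight at most $j$ in $wu$.

The *state* of $w$ records:

- its last letter, if any;
- the set $L(w)$ of $\mathcal L$-classes of images of its suffixes, as in the Rhodes expansion;
- for each $j$, the image $e_j(w)$ of its longest suffix with all weights at most $j$.

The state of $w$ and the letter $a$ determine the weight of $a$ and the state of $wa$. The definitions give two further facts.

1. A word $u$ is a $j$-stretch after $w$ iff $\mathrm{rk}(x\,h(u))\le\max(j,\mathrm{rk}(x))$ for all $x$ in the classes of $L(w)$. In particular $\mathrm{rk}(u)\le j$.
2. If $\mathrm{rk}(u)\le j$, then at most $r|H|$ letters of $u$ have weight above $j$. Indeed, each such letter raises the rank reached from one of the classes in $L(w)$.

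Let $K(s,s',j)$ be the set of $j$-stretches that lead from state $s$ to state $s'$. A *monomial* is a concatenation of letters and languages $h^{-1}(x)$. All words of a monomial have the same image.

**Claim A.** *Each $K(s,s',j)$ is a finite union of monomials.*

Factor a word $u$ as $u_ka_k\cdots u_1a_1u_0$ at the letters where the rank of the suffix increases, so that $k<r$. Replace each $u_i$ by any word with the same image. This preserves $h(u)$. It also preserves $L(wu)$, because each new suffix of $u$ lies between two $\mathcal L$-equivalent ones. So the words with given values of $h(u)$ and $L(wu)$ form a finite union of monomials.

Now use induction on $j$, where the only $0$-stretch is the empty word. A $j$-stretch is either a $(j-1)$-stretch or of the form $u'au''$, where $a$ has weight $j$ and $u''$ is a $(j-1)$-stretch. The values $s$, $h(u')$, $L(wu')$ and $a$ determine whether $u'$ is a $j$-stretch, by (1), and whether $a$ has weight $j$. They also determine the state after $u'a$: the value $e_i$ is $1$ for $i<j$, and $e_i(w)h(u'a)$ otherwise. This proves the claim.

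A *description* from a state $s$ is a concatenation of letters and sets $K(\cdot,\cdot,\cdot)$ whose states fit together, starting in $s$.

**Claim B.** *For each $s$, every word $u$ belongs to a description from $s$ of bounded length on which $h$ is constant.*

Use induction on $j=\mathrm{rk}(u)$. By (2), the word splits into boundedly many letters and $j$-stretches. So it suffices to treat a $j$-stretch of rank $j$.

Write it as $u_1u_2$, where $u_1$ is its shortest prefix of rank $j$. The word $u_1$ is empty or is a word of smaller rank followed by a letter, so induction describes it. Describe $u_2$ by its set $K(\cdot,\cdot,j)$.

Let $e$ be the value of $e_j$ after $u_1$. It is a left multiple of $h(u_1)$ and has rank $j$. Hence $h(u_1)=ce$ for some $c$. Any $u_2'$ in the same set $K$ satisfies $e\,h(u_2')=e\,h(u_2)$. Multiplying by $c$ proves the claim.

**The reduction.** Given a tree model, add to the color of each point the state of the word leading to it, and replace each action by its weight.

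By Claim B, every $\mathsf{ML}[h]$-formula translates into a $\mathsf{CL}_r$-formula on the annotated tree. By Claim A, every $\mathsf{CL}_r$-formula translates into a family of $\mathsf{ML}[h]$-formulae, one for each state of the current point. Neither translation introduces original propositions.

There are finitely many formulae of each depth, up to equivalence. So no separator exists iff, for every $m$, some annotated models of $\varphi$ and $\varphi'$ are $\approx_m$-equivalent once the propositions outside $\sigma$ are forgotten. Being a correctly annotated model of a given formula is $\mu\mathsf{ML}$-definable. This is therefore a nested problem with a root and two leaves. ∎

## B Profiles and Gluing

*Proof of Lemma 8.* We use downward induction on the level. Let $s\in P^{m+1}(v)$, and let $w$ be the root of a member of $[\![s]\!]^{m+1}$ with $\pi w\equiv_{m+1}v$.

Every point reachable from $v$ is $\equiv_m$-equivalent to $\pi w'$ for some $w'$ reachable from $w$. Its profile contains $P^m(w')$, which is a state or, by induction, a nonempty set.

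If $w$ has level $d$, apply the substitution $w'\mapsto(\tau_m(\pi w'),P^m(w'))$ to $\gamma(w)\in\delta(s)$. Otherwise $s\subseteq P^{m+1}(w)$, so induction gives $\gamma(w)[\tau_m]\in\delta(s)$, and we apply the same substitution to the types. In both cases the result projects to $\gamma(v)[\tau_m]$, as required. ∎

*Proof of Lemma 9.* At level $d$, gluing is a label-preserving substitution and so produces runs. It remains to see that each equivalence between a model and the projection of a witness survives.

Consider the models of one level together with the projected models of the next. Two exits with the same projected step are replaced by sets of roots that had the same $m$-types before gluing. We show, by induction on $j\le m$, that non-exit points with equal $j$-types before gluing have equal $j$-types afterwards. The case $j=0$ is clear.

For $j+1\le m$, the steps agree by induction. A path in the glued model passes through a sequence of former exits. The other point reaches the same first exit, where we can choose an $\equiv_m$-equivalent root. That root reaches the same second exit, and so on. In the last piece we find a point with the old $j$-type of the path's endpoint, and apply induction. ∎

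## C Deciding Realizability

We prove Proposition 10. Fix a task.

**Goodness as acceptance.** Color each point of a run by its state and by whether it is an exit, a phantom, in $E_1$, and in $E_2$. Being accepting and good is a $\mu\mathsf{ML}$-property of this colored graph. Take an automaton for it, with initial state $c_0$.

Add product states $(q,c)$ to the tower, with the priority of $c$. A step lies in $\delta(q,c)$ if the first components of its labels put it in $\delta(q)$ and the second components form a transition of $c$ for its color. By Theorem 1, the accepting runs from $(q,c_0)$ are the good accepting runs from $q$, up to duplicating points. Duplication does not change types.

Bounds and product states add only conditions that can be read off a shape, and a diagram of exits can be mapped to the same exits. So an $N$-simulation remains one after these extensions. The new format depends only on the old one.

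**The tower of blocks.** For $n\ge1$ we define a tower $T[n]$ of height $d-1$. Its classes have one more entry, with marks from $Q_0^+$. A new variable is regarded as an old one by dropping that entry.

The sorts are the prefixes $p$ of length $n$. The class of $p$ is its old sort, followed by an entry with name $p$. The marks of this entry are the root labels of the tracks on $p$.

A level-$i$ step of $T[n]$ is a level-$(i+1)$ block of length $n+1$ or $n+2$ that meets the following requirement. Project the block to level $0$ and replace each variable by its new class. The result must have a track in which every variable is labelled by a mark of its last entry.

The sort of such a step is obtained by projecting to level $0$ and replacing the nodes of layer $n$ by their sorts. Substitutions act on the last layer. They preserve the sort, and by (S1) and (S2) they preserve the requirement.

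The states are pairs $(q,p)$ with priority $p$. A step lies in $\delta(q,p)$ if it is the erasure of a block labelled by such pairs, agreeing with the given labels on variables, in which:

- the root has state $q$;
- all steps obey the old $\delta$;
- the second components record the largest priority seen since the root.

This tower is effective, and its format depends only on that of $T$. For $s\in Q^+_1$, let $s^\circ$ result from replacing each $q$ by $((q,c_0),0)$.

**Lemma 15.** *Let $p$ be a prefix of length $n$. Let $\mathrm R(t)$ be the statement that for every $m$ some $t$-tracked model in $[\![s]\!]^m$ has root prefix $p$ and witnesses with good runs. Then $\mathrm R(2n+2)$ implies that $(p,s^\circ)$ is solvable in $T[n]$, and this in turn implies $\mathrm R(n)$.*

*Proof.* Assume $\mathrm R(2n+2)$. For large $m$ the witnesses are $(2n+2)$-tracked as well. In each of these models, take points $(v,l)$ with $l\in\{n+1,n+2\}$ and sort $\mathrm{pre}_n(v)$. The step of $(v,l)$ is the unfolding of $v$ to length $l$, with each final point $w$ replaced by both its copies. In runs, also record the priorities. A track of length $2n+2$ supplies both the required track and the marks.

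From $(v,l)$ we reach the endpoints of all paths whose length is $l$ plus a sum of numbers $n+1$ and $n+2$. This set of lengths is cofinite. The types reachable by paths of length exactly $t$, or at least $t$, are determined by a type of larger index. By induction, each new type of $(v,l)$ is thus determined by $l$ and an old type of $v$ of large enough index. So $(p,s^\circ)$ is solvable.

Conversely, unfold a model of $T[n]$ into the nodes of its blocks, using the labelled blocks for runs. By induction on $j$, the $j$-type of a node is determined by that node with each variable replaced by its $2j$-type in $T[n]$. Hence $\equiv_{2m+1}$ in $T[n]$ gives $\equiv_m$ after unfolding.

Finally, extend the track of each block by the tracks that its variables' marks promise. This shows that the unfolded model is $n$-tracked. ∎

**Lemma 16.** *Given $N'$, one can compute $N$ from the format, and $n_0$ from the format and $|\Lambda|$, with the following property. Every $N$-simulation $z:T\to\tilde T$ induces, for every $n\in n_0+n_0!\,\mathbb N$, an $N'$-simulation $z':T[n_0]\to\tilde T[n]$. It maps prefixes of old sort $\ell$ to prefixes of old sort $z(\ell)$, and non-exits to non-exits.*

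*Proof.* Fix a prefix $p$ of length $n_0$, a number to be chosen below. For each small shape with at most $N'$ nodes that is realized at $p$, choose one diagram. By Lemma 7, it suffices to find a prefix $z'(p)$ that realizes all these shapes and has all the marks of $p$.

Arrange the following blocks, called *strands*, in a tree.

- The root is $p$.
- Below $p$, put one track for each of its marks.
- Below $p$, put the root block of each chosen diagram, projected to level $0$ and with variables replaced by classes. Below that block, put its required track and the diagram itself.
- Below each diagram node that carries a state, put a labelled block witnessing its membership in $\delta$.

The number of strands is bounded in terms of the format and $N'$. So is the number of last-layer variables in the strands of the last two items. Call these variables *terminal*.

Each strand maps onto its parent, layer by layer, by projecting, erasing labels and renaming. So the nodes in layer $j$ of all the strands form a forest. Tag each node by its strand, its old class, its label, and the set of terminal variables below it in its strand.

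Everything we need about the strands is now local:

- the step of a node projects to the step of its parent in the forest, if the parent has a step;
- the steps and labels of labelled nodes obey the conditions on tracks or runs;
- the terminal set of a node is the union of those of its variables.

Any sequence of layers with these properties, and with the same terminal variables and the same tags in layer $0$ up to $z$, composes to strands that witness the same shapes and marks. We change the layers in three ways.

*Merging.* In each layer, merge alike nodes as in Lemma 7. Choose representatives from the top down, so that the parent of a representative is a representative. Keep only the steps of the representatives, and rename their variables to the representatives in the next layer. The local properties survive.

The old class is constant on each tree of a forest. So each tree now has a size bounded in terms of the format and $N'$. Before layer $n_0$, all classes are sorts. The number of possible forests there is therefore bounded in terms of the format, $N'$ and $|\Lambda|$. Choose $n_0$ larger than this number.

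*Pumping.* Two layers $j<j'<n_0$ have isomorphic tagged forests. Repeat the layers between them. Since $j'-j$ divides $n_0!$, we can raise the prefix length to $n$.

*Transferring.* In each layer, delete the nodes of length $0$ from the forest. The steps in each remaining tree, together with witnesses for the conditions $\delta(B)$ at its track nodes, form a diagram of $T$. Its number of nodes has a bound $N$ that is independent of $\Lambda$.

Replace each such diagram, of sort $\ell$, by a diagram of $\tilde T$ of the same shape and of sort $z(\ell)$. Change the classes of all non-terminal variables by $z$. This is a substitution on every step, because the variables of a step are either all terminal or all non-terminal. Composing the layers gives the prefix $z'(p)$.

Conditions (S1) and (S2) hold for $z'$ because it extends $z$ and preserves the new marks. ∎

To finish, take $N'$ from Theorem 6 for the format of $T[n]$, and take $N$ and $n_0$ from Lemma 16. Consider the following condition on $(\ell,S)$:

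> There is a non-exit prefix $p$ of length $n_0$ and old sort $\ell$ such that $(p,s^\circ)$ is solvable in $T[n_0]$ for all $s\in S$.

It is decidable by Theorem 6 for height $d-1$. By Lemma 15, it follows from realizability.

Conversely, suppose that it holds, and let $z$ be an $N$-simulation. Lemma 16 and Theorem 6 transfer it to $\tilde T[n]$ for arbitrarily large $n$. By Lemma 15, $(z(\ell),S)$ is then realizable in $\tilde T$. Taking $z$ to be the identity shows that the condition is equivalent to realizability. This proves both assertions of Proposition 10. ∎
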